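\documentclass[letterpaper,10pt,twocolumn,twoside,journal]{IEEEtran}

\usepackage{times,cite,amssymb,mathtools,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\longthmtitle}[1]{\mbox{}{\textit{(#1):}}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
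\newcommand{\oprocend}{\unskip\hfill$\square$}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\allowdisplaybreaks

\title{\LARGE \bf Data-Based Receding Horizon Control of Linear
  Networks Without a Tolerance Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We study distributed receding horizon control of an unknown,
  unconstrained linear network whose agents hold only local data and
  stop their optimization early. Allibhoy and Cort\'es proved
  asymptotic stability when the solver tolerance is below a threshold
  that depends on the unknown model. We remove this threshold by
  scaling the tolerance with one scalar, updated from measurements.
  With noise-free data, our scheme is exponentially stabilizing for
  every value of the tolerance parameter, provided only that some
  controller has finite worst-case quadratic cost over the networks
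  that explain the data. With noisy data, it is exponentially
  input-to-state stabilizing if the data-based optimal cost is at most
  $p\norm{x}^2$ and the known noise level is below $1/(2p)$. The
  constant $1/2$ cannot be increased. No horizon or terminal
  ingredient has to be chosen, and the number of iterations per step
  stays bounded. The agents use exchanges with neighbors and
  network-wide sums of scalars. For controllable, noise-free networks
  we also find the exact length of the shortest experiment from rest
  that gives all agents data of full rank.
\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{W}{hen} the agents of a network compute their inputs by
iterating on a joint optimization problem, they must decide when to
stop. The usual answer compares the remaining error with a stability
margin of the closed loop. That margin is a property of the whole
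network, and so is the length of a stabilizing prediction horizon. In
data-based control, where each agent sees only samples from its own
neighborhood, no agent starts out knowing either of them. This paper
shows that a linear network can be stabilized, with bounded effort
per step, without ever computing them.

\paragraph*{Literature Review}
The fundamental lemma~\cite{Willems} underlies predictive control from
raw data~\cite{DeePC}. Centralized schemes are stabilizing with
terminal constraints~\cite{Berberich} or a long enough
horizon~\cite{Bongard}, and min-max schemes treat all models that fit
the data through semidefinite programs~\cite{Xie,Hu}. The work closest
to ours is that of Allibhoy and Cort\'es~\cite{AC}, who introduced a
network formulation with one Hankel matrix per agent. Their main
theorem gives asymptotic stability for solver tolerances below some
$\delta^*>0$. They leave open how to quantify $\delta^*$ from data,
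how to omit the terminal constraint, and how to handle noisy or poorly
exciting data. Later distributed schemes rely on localizability of the
closed loop, which yields data requirements independent of the network
size~\cite{Alonso}, on consistency constraints~\cite{Koehler}, or on a
dissipativity design~\cite{Yan}. The algorithm of~\cite{Malladi}
computes a Riccati solution from scattered samples, using a matrix of
network size at each agent and a large enough coupling gain. In
model-based control, inexact optimization preserves stability if the
number of iterations exceeds a model-dependent
bound~\cite{Liao,Belgioioso,Stomberg}, or if a dynamically updated
tolerance meets a small-gain condition~\cite{Leeuwen}. Tests based on
cost decrease need instead feasible plans and terminal
ingredients~\cite{Scokaert}, or a horizon certified from the
model~\cite{Giselsson}. Several of these works allow constraints,
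which we do not. Thresholds with their own dynamics are familiar from
quantized~\cite{Brockett} and event-triggered~\cite{Girard} control,
and adapting a scalar to dominate unknown constants is the principle
of universal stabilization~\cite{Ilchmann}. Our rule belongs to this
family, but we have not seen its form or its guarantees elsewhere.

\paragraph*{Statement of Contributions}
We strengthen the main theorem of~\cite{AC} for linear networks with
measured states and no constraints\footnote{We write $[a,b]$ for the
  integers from $a$ to $b$, $\col$ for vertical stacking, and $x_S$
  for the stack of the blocks $x_j$, $j\in S$. Norms are Euclidean or
  induced by Euclidean norms, and $\norm{x}_P^2=x^\trans Px$. The
  pseudoinverse and the adjoint of $M$ are $M^\dagger$ and $M^*$. The
  space of square-summable sequences indexed by $k\ge0$ is $\ell^2$.
  Matrices may have no columns.}. First, we give a stopping rule that
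is exponentially stabilizing for every value of its parameter
$\delta$, contains no model-dependent constant, and demands only
bounded relative accuracy (Theorem~\ref{thm:main}). The theorem
assumes that the data-based problem has finite optimal cost and that
the noise in the data is below an explicit level. It allows arbitrary
disturbances, and it needs no controllability, persistency of
excitation, or terminal constraint. Second, we show that these
hypotheses are tight. For noise-free data the first is necessary for
any controller to have finite worst-case cost
(Proposition~\ref{prop:minimax}), and the constant in the second is
best possible (Remark~\ref{rem:sharp}). Third, the rule also removes
the threshold from the original scheme of~\cite{AC}, under the
hypotheses made there (Proposition~\ref{prop:original}). No nonzero
tolerance that depends only on the current state norm can do so for
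all networks (Proposition~\ref{prop:chain}). Finally, for
controllable, noise-free networks, we determine how many samples make
the local data full rank (Proposition~\ref{prop:length}).

\section{Preliminaries}\label{sec:prelim}

We use the following standard facts about the Linear Quadratic
Regulator (LQR).

\begin{lemma}\longthmtitle{Infinite-Horizon
    LQR~\cite{Lancaster}}\label{lem:lqr}
  Consider $x(t+1)=Ax(t)+Bv(t)$ with cost
  $\sum_{t\ge0}(\norm{x(t)}_Q^2+\norm{v(t)}^2)$, where $Q\succeq I$.
  The optimal cost is finite for every $x(0)$ if and only if $(A,B)$
  is stabilizable. In that case there are $P\succeq Q$ and $K$ such
  that $A+BK$ is Schur and, for all $x$ and $v$,
  \begin{multline}\label{eq:square}
    \norm{x}_Q^2+\norm{v}^2+\norm{Ax+Bv}_P^2
    \\
    =\norm{x}_P^2+\norm{v-Kx}_{I+B^\trans PB}^2 .
  \end{multline}
  The optimal cost is $\norm{x(0)}_P^2$, and only $v=Kx$ attains it.
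\end{lemma}

\section{Problem Formulation}\label{sec:problem}

The agents are the nodes $\Vc=[1,N]$ of a connected undirected graph,
and $\Nc_i$ consists of node $i$ together with its neighbors. Node $i$
has state $x_i\in\real^{n_i}$ and input $u_i\in\real^{m_i}$, where
$m_i=0$ if it is not actuated. With
$z_i=\col(x_{\Nc_i},u_i)\in\real^{d_i}$, it evolves as
\begin{equation}\label{eq:dynamics}
  x_i(t+1)=\Theta_iz_i(t)+w_i(t),
\end{equation}
where the matrix $\Theta_i$ and the disturbance $w_i$ are unknown.
Stacking gives $x(t+1)=Ax(t)+Bu(t)+w(t)$, with $x\in\real^n$ and
$u\in\real^m$. The objective is
\begin{equation}\label{eq:cost}
  J(x,u)=\sum_{t\ge0}\big(\norm{x(t)}^2+\norm{u(t)}^2\big).
\end{equation}
Positive definite local weights reduce to this case by a change of
coordinates at each node. Agent $i$ observes $z_i$ and can exchange
messages with its neighbors. The agents can also add up scalars, for
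instance along a spanning tree.

An experiment of length $L$ provides agent $i$ with
\begin{align*}
  Z_i&=\col(X_i,U_i)=[\,z_i^d(0)\ \cdots\ z_i^d(L-1)\,],
  \\
  Y_i&=[\,x_i^d(1)\ \cdots\ x_i^d(L)\,],
\end{align*}
where $X_i$ holds the states and $U_i$ the inputs. The agent knows a
number $\eps_i$ such that
\begin{equation}\label{eq:consistent}
  \norm{(Y_i-\Theta_iZ_i)Z_i^\dagger}\le\eps_i ,
\end{equation}
for example $\norm{Z_i^\dagger}$ times a bound on the norm of the
noise matrix. We call any network~\eqref{eq:dynamics} that
satisfies~\eqref{eq:consistent} for all $i$ \emph{consistent}, and we
define the noise level
\[
  \eps=\max_{j\in\Vc}\Big(\sum_{i\in\Nc_j}\eps_i^2\Big)^{1/2}.
\]
Exchanging the order of summation shows that
\begin{equation}\label{eq:epssum}
  \sum_{i\in\Vc}\eps_i^2\norm{z_i}^2\le\eps^2\norm{\col(x,u)}^2 .
\end{equation}
The data are \emph{exact} if $Y_i=\Theta_iZ_i$ and $\eps_i=0$ for all
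$i$. The consistent networks are then those that reproduce the data.

For comparison, we recall the result of~\cite{AC}. It assumes exact
and persistently exciting data, $w=0$, a controllable pair $(A,B)$,
and a horizon $T$ for which the terminal constraint $x(T)=0$ is always
feasible \cite[Assumption~V.1]{AC}. The computed input sequence
$\hat u$ must approximate the optimal one $u^*$ so that
\begin{equation}\label{eq:oldrule}
  \norm{\hat u-u^*}\le\delta\min\{1,\norm{x(t-1)}\}.
\end{equation}
Then \cite[Theorem~V.2]{AC} gives global asymptotic stability for
$\delta<\delta^*$, where $1/\delta^*$ is a gain from input errors to
states of the exactly optimized loop. We seek a scheme whose stability
does not hinge on the choice of $\delta$ or $T$.

\section{Local Data and the Optimization Problem}\label{sec:data}

This section describes what each agent can predict from its data and
builds an optimization problem from these predictions. We use the data
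one step at a time, so their length is unrelated to any horizon.

\subsection{Local Representation of Network Trajectories}

If the data are exact and $z_i=Z_ig_i$, then $\Theta_iz_i=Y_ig_i$.
Agent $i$ can therefore predict its next state whenever
$z_i\in\im Z_i$. This subspace has a simple description. Let the
columns of $G_i$ be an orthonormal basis of $U_i\ker X_i$, and let
$F_i=(I-G_iG_i^\trans)U_iX_i^\dagger$.

\begin{lemma}\longthmtitle{Inputs Covered by the
    Data}\label{lem:image}
  If $X_i$ has full row rank, then $z_i\in\im Z_i$ if and only if
  $u_i=F_ix_{\Nc_i}+G_iv_i$ for some $v_i$. In that case
  $\norm{u_i}^2=\norm{F_ix_{\Nc_i}}^2+\norm{v_i}^2$.
\end{lemma}
\begin{proof}
  The solutions of $X_ig=x_{\Nc_i}$ form the set
  $X_i^\dagger x_{\Nc_i}+\ker X_i$. Its image under $U_i$ is
  $F_ix_{\Nc_i}+\im G_i$. The last claim follows from
  $G_i^\trans F_i=0$ and $G_i^\trans G_i=I$.
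\end{proof}

All inputs are covered when $\rank Z_i=d_i$. Our main theorem does not
require this, but it is useful to know how soon it can be achieved.
Write $z_i=C_ix+D_iu$, let $H_{i,0}=D_i$ and $H_{i,k}=C_iA^{k-1}B$ for
$k\ge1$, and set
\[
  r_i(k)=\rank[\,H_{i,0}\ \cdots\ H_{i,k-1}\,],\qquad r_i(0)=0 .
\]
If $(A,B)$ is controllable with controllability index $\nu$, then
$r_i(\nu+1)=d_i$, because $[C_i\ D_i]$ has full row rank. Hence
\begin{equation}\label{eq:Li}
  L_i:=\max_{k:\,r_i(k)<d_i}\big(k+d_i-r_i(k)\big)\le d_i+\nu .
\end{equation}

\begin{proposition}\longthmtitle{Shortest Local
    Experiment}\label{prop:length}
  Let $(A,B)$ be controllable and let the experiment be noise-free.
  \begin{enumerate}
  \item If $L<L_i$ and $x^d(0)=0$, then $\rank Z_i<d_i$ for every
    input sequence.
  \item If $L\ge L_i$, then for each $x^d(0)$ we have $\rank Z_i=d_i$
    for Lebesgue-almost every input sequence.
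  \end{enumerate}
\end{proposition}
\begin{proof}
  We drop the index $i$, except in $L_i$. From rest,
  $z^d(t)=\sum_{k\le t}H_ku^d(t-k)$. For (i), let $k$ attain the
  maximum in~\eqref{eq:Li}. The columns $z^d(t)$ with $t<k$ span a
  space of dimension at most $r(k)$, so
  $\rank Z\le r(k)+\max\{L-k,0\}<d$.

  For (ii), give the $l$th column of $H_k$ the index $\pi=mk+l$, where
  $l\in[1,m]$, and call it $h_\pi$. An invertible change of
  coordinates in $\real^d$ does not affect $\rank Z$. We may thus
  assume that $[h_1\ h_2\ \cdots]$ is in row echelon form, with unit
  pivots in columns $\pi_1<\dots<\pi_d$. Write $\pi_j=mk_j+l_j$ with
  $l_j\in[1,m]$. Since $r(k)$ counts the $j$ with $k_j<k$, we have
  $r(k_j)\le j-1$. So~\eqref{eq:Li} gives $L\ge k_j+d-j+1$, that is,
  \begin{equation}\label{eq:tj}
    t_j:=L-d+j-1\ge k_j,\qquad j\in[1,d].
  \end{equation}
  Let $\Delta$ be the minor of $Z$ formed by
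  $z^d(t_1),\dots,z^d(t_d)$. Take $x^d(0)=0$ and, for $\sigma,\tau>0$,
  let the $l$th entry of $u^d(s)$ be $\sigma^{l-ms}\tau^{(ms-l)^2}$.
  Then
  \[
    z^d(t)=\sum_{\pi\le m(t+1)}h_\pi\,\sigma^{\pi-mt}\,
    \tau^{(mt-\pi)^2}.
  \]
  Multiply row $j$ of $Z$ by $\sigma^{-\pi_j}$ and the column $z^d(t)$
  by $\sigma^{mt}$, and let $\sigma\to0$. By the echelon form, the
  $(j,t)$ entry tends to $\tau^{(mt-\pi_j)^2}$ if $t\ge k_j$, and to
  zero otherwise. The rescaled minor therefore tends to
  \[
    \sum_{\varsigma}\operatorname{sgn}(\varsigma)\,
    \tau^{\sum_j(mt_{\varsigma(j)}-\pi_j)^2},
  \]
  where $\varsigma$ ranges over the permutations with
  $t_{\varsigma(j)}\ge k_j$ for all $j$. The identity is one of them,
  by~\eqref{eq:tj}. Both $t_j$ and $\pi_j$ increase strictly with $j$,
  so by the rearrangement inequality the identity alone gives the
  smallest exponent. The limit is thus nonzero for small $\tau$, and
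  $\Delta\ne0$ for some input.

  For any fixed $x^d(0)$, the minor $\Delta$ is a polynomial in the
  inputs. Its homogeneous part of degree $d$ is the minor obtained
  from rest. It is therefore not the zero polynomial, and its zero set
  has measure zero.
\end{proof}

\begin{remark}\longthmtitle{Amount of Data}\label{rem:data}
  {\rm If the actuated agents draw independent Gaussian inputs, then
    $\nu+\max_id_i$ steps almost surely give full rank to all agents
    at once. The condition on the input in~\cite[Proposition~IV.2]{AC}
    needs more than $(m+1)(n+T)$ samples, and the local condition
    offered there is unattainable for some
    networks~\cite[Remark~IV.3]{AC}. For $N=1$, \eqref{eq:Li} gives
    the length $n+m$ known from online experiment design~\cite{vW22},
    see also~\cite{Camlibel}. The exceptional set in (ii) does depend
    on $x^d(0)$. For the scalar chain
    $x_i(t+1)=x_{i+1}(t)+u_i(t)$, with $x_{N+1}=0$, we have
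    $L_i\le4$. Yet for any fixed input of length $L\le N$, some
    initial state makes $x_1^d$ vanish on $[0,L-1]$. \oprocend}
\end{remark}

\subsection{Infinite-Horizon Network Optimization}

For data of any rank, exact or not, consider the following
infinite-horizon version of the problem in~\cite{AC}:
\begin{align}\label{eq:problem}
  \underset{g,u,x}{\text{minimize}}\quad & J(x,u)
  \\
  \notag\text{subject to}\quad & z_i(k)=Z_ig_i(k),\quad
  x_i(k+1)=Y_ig_i(k),
  \\
  \notag & g_i(k)\in\im Z_i^\trans\quad (i\in\Vc,\ k\ge0),
  \\
  \notag & x(0)=x^0 .
\end{align}
Eliminating $g_i$ turns the constraints into $z_i(k)\in\im Z_i$ and
$x_i(k+1)=Y_iZ_i^\dagger z_i(k)$. In other words, each agent predicts
by least squares, and only in directions it has observed. Let
$J^*(x^0)\in[0,\infty]$ be the optimal value.

\begin{assumption}\label{a:finite}
  $J^*(x^0)<\infty$ for every $x^0\in\real^n$.
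\end{assumption}

Stack the relations $u_i=F_ix_{\Nc_i}+G_iv_i$ as $u=Fx+Gv$. Let
$\bar Q=I+F^\trans F$, and define $\bar A$ and $\bar B$ by
\[
  (\bar Ax+\bar Bv)_i=Y_iZ_i^\dagger
  \col(x_{\Nc_i},F_ix_{\Nc_i}+G_iv_i).
\]
The matrices $\bar A$ and $F$ have the sparsity of the graph, $\bar B$
is block diagonal, and agent $i$ knows their $i$th block rows.

\begin{proposition}\longthmtitle{Reduction to an LQR
    Problem}\label{prop:reduction}
  Assumption~\ref{a:finite} holds if and only if every $X_i$ has full
  row rank and $(\bar A,\bar B)$ is stabilizable. In that case
  $J^*(x^0)=\norm{x^0}_P^2$ and the optimal input is $u=(F+GK)x$,
  where $P$ and $K$ are given by Lemma~\ref{lem:lqr} for
  $(\bar A,\bar B,\bar Q)$.
\end{proposition}
\begin{proof}
  Feasibility requires $x^0_{\Nc_i}\in\im X_i$, so feasibility for all
  $x^0$ forces $X_i$ to have full row rank. Given this,
  Lemma~\ref{lem:image} turns~\eqref{eq:problem} into the problem of
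  Lemma~\ref{lem:lqr} for $(\bar A,\bar B,\bar Q)$.
\end{proof}

In particular, Assumption~\ref{a:finite} holds if the data are exact,
every $Z_i$ has full row rank, and $(A,B)$ is stabilizable. It is
therefore implied by~\cite[Assumption~V.1]{AC}. The next result, in
the spirit of data informativity~\cite{vW20}, identifies what it
means. A \emph{policy} is any sequence of maps
$(x(0),\dots,x(t))\mapsto u(t)$. It may be centralized, nonlinear, or
adaptive.

\begin{proposition}\longthmtitle{Minimax Optimality}\label{prop:minimax}
  Let the data be exact and $w=0$. For every policy and every $x^0$,
  the supremum of $J$ over the consistent networks is at least
  $J^*(x^0)$. Under Assumption~\ref{a:finite}, the policy $u=(F+GK)x$
  attains this bound. Hence Assumption~\ref{a:finite} holds if and
  only if some policy has finite worst-case cost from every initial
  state.
\end{proposition}
\begin{proof}
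  Apply the policy to the true network. If $z_i(t)\in\im Z_i$ for all
  $i$ and $t$, the trajectory is feasible for~\eqref{eq:problem} and
  costs at least $J^*(x^0)$. Otherwise, let $t$ be the first time at
  which $z_i(t)\notin\im Z_i$ for some $i$. Choose $h$ with
  $h^\trans Z_i=0$ and $h^\trans z_i(t)=1$. For any
  $f\in\real^{n_i}$, replacing $\Theta_i$ by $\Theta_i+fh^\trans$
  gives a consistent network. Its closed-loop trajectory is unchanged
  up to time $t$, while $x_i(t+1)$ is shifted by $f$. The supremum is
  then infinite. Finally, $u=(F+GK)x$ keeps every $z_i(t)$ in
  $\im Z_i$, so it produces the optimizer of~\eqref{eq:problem} on
  every consistent network.
\end{proof}

The proposition concerns finite worst-case cost. A gain may stabilize
all consistent networks with no common bound on the transient, as in a
stable cascade with an unidentified coupling.

We now write the optimality conditions of~\eqref{eq:problem}. For a
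plan $\zeta=(\xi(k),v(k))_{k\ge0}\in\ell^2$, with $\xi$ the predicted
state, define
\begin{align*}
  (\Qc\zeta)(k)&=(\bar Q\xi(k),v(k)),\qquad(\Ac\zeta)(0)=\xi(0),
  \\
  (\Ac\zeta)(k+1)&=\xi(k+1)-\bar A\xi(k)-\bar Bv(k).
\end{align*}
With a multiplier $\lambda\in\ell^2$ and $y=(\zeta,\lambda)$, the
conditions at the state $x$ read $\Mc y=b(x)$, where
\[
  \Mc=\begin{bmatrix}\Qc&\Ac^*\\ \Ac&0\end{bmatrix},\qquad
  b(x)=\begin{bmatrix}0\\(x,0,0,\dots)\end{bmatrix}.
\]
If $y$ vanishes beyond stage $k$, then $\Mc y$ vanishes beyond stage
$k+1$. The agents obtain their components of $\Mc y$ in two rounds of
communication. First, each agent $j$ sends $\xi_j$ to its neighbors.
Then each agent $i$ returns to $j$ the sequence
$F_{ij}^\trans(F\xi(k))_i-\bar A_{ij}^\trans\lambda_i(k+1)$.

Two constants enter the analysis but not the algorithm:
\[
  p=\norm{P}\ge1,\qquad a=\max\{1,\norm{[\bar A\ \bar B]}\}.
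\]
The following bound is of the kind used in~\cite{Shin} to study the
spatial decay of optimal gains. It shows that one residual accounts
both for early termination and for truncation of the horizon.

\begin{proposition}\longthmtitle{Residual Bound}\label{prop:residual}
  Under Assumption~\ref{a:finite}, $\Mc$ is invertible,
  $\norm{\Mc}\le p+a+1$, and $\norm{\Mc^{-1}}\le5p^2$. Moreover, for
  every $x$ and $y$,
  \begin{equation}\label{eq:residual}
    \norm{v(0)-Kx}\le2p\,\norm{\Mc y-b(x)} .
  \end{equation}
\end{proposition}
\begin{proof}
  The bound on $\norm{\Mc}$ follows from $\bar Q\preceq P$ and
  $\norm{\Ac}\le1+a$. Given $f\in\ell^2$, let $\Rc f=(\xi,K\xi)$,
  where $\xi(0)=f(0)$ and
  $\xi(k+1)=(\bar A+\bar BK)\xi(k)+f(k+1)$. Then $\Rc f\in\ell^2$ and
  $\Ac\Rc f=f$. By~\eqref{eq:square},
  \begin{align*}
    \norm{\Qc^{1/2}\Rc f}^2
    &=\sum_{k\ge0}\big(\norm{\xi(k)}_P^2-\norm{\xi(k)-f(k)}_P^2\big)
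    \\
    &\le2p\norm{\xi}\norm{f}\le2p\norm{\Qc^{1/2}\Rc f}\norm{f}.
  \end{align*}
  So $\Cc=\Ac\Qc^{-1/2}$ has a right inverse of norm at most $2p$.
  Hence $\Cc\Cc^*$ is invertible, and
  $\Cc^\dagger=\Cc^*(\Cc\Cc^*)^{-1}$ has norm at most $2p$. The
  equation $\Mc(\zeta,\lambda)=(h,f)$ then has the unique solution
  \begin{align*}
    \Qc^{1/2}\zeta&=(I-\Cc^\dagger\Cc)\Qc^{-1/2}h+\Cc^\dagger f,
    \\
    \lambda&=(\Cc^\dagger)^*(\Qc^{-1/2}h-\Cc^\dagger f).
  \end{align*}
  The two terms in the first line are orthogonal, and $\Qc\succeq I$.
  Therefore
  \begin{equation}\label{eq:zeta}
    \norm{\zeta}^2\le\norm{h}^2+4p^2\norm{f}^2\le4p^2\norm{(h,f)}^2 .
  \end{equation}
  Also $\norm{\lambda}^2\le4p^2(1+4p^2)\norm{(h,f)}^2$, which gives
  $\norm{\Mc^{-1}}^2\le24p^4$. For $(h,f)=b(x)$, the vector
  $\Qc^{1/2}\zeta=\Cc^\dagger f$ has least norm among the preimages of
  $f$ under $\Cc$. So $\zeta$ is the optimal plan, whose first input
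  is $Kx$. Applying~\eqref{eq:zeta} to $y-\Mc^{-1}b(x)$
  yields~\eqref{eq:residual}.
\end{proof}

\section{Predictive Control With a Self-Scaling
  Tolerance}\label{sec:control}

Our controller compares the residual with $\delta\eta(t)$, where the
scale $\eta$ starts at $\eta(0)=\norm{x(0)}$ and obeys
\begin{equation}\label{eq:eta}
  \frac1{\eta(t+1)}=\frac1{\eta(t)+\omega(t)}+\frac1{\norm{x(t+1)}} .
\end{equation}
We set $\eta(t+1)=0$ if a denominator on the right vanishes. Here
$\omega=(\sum_i\omega_i^2)^{1/2}$, and
\begin{multline}\label{eq:omega}
  \omega_i(t)=\max\big\{0,\ \norm{x_i(t+1)-Y_iZ_i^\dagger z_i(t)}
  \\
  -\eps_i\norm{z_i(t)}\big\}
\end{multline}
is the part of the prediction error of agent $i$ that noise in the
data cannot explain. When $\omega=0$, the rule is simply
$1/\eta(t)=\sum_{s\le t}1/\norm{x(s)}$. The relative tolerance thus
tightens while the state fails to decay, and it levels off once the
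decay is geometric. Algorithm~\ref{alg:main} lists the steps.

\begin{algorithm}[h]
  \caption{Self-Scaling Distributed Predictive Control}\label{alg:main}
  \begin{algorithmic}[1]
    \State \textbf{Input:} $(Z_i,Y_i,\eps_i)$ at agent $i$, and any
    $\delta>0$
    \State Each agent forms $F_i$, $G_i$, and $Y_iZ_i^\dagger$. Set
    $\eta(0)=\norm{x(0)}$.
    \For{$t=0,1,2,\dots$}
    \State With any solver, find a finitely supported
    $y=(\xi,v,\lambda)$ such that
    $\norm{\Mc y-b(x(t))}\le\delta\eta(t)$.\label{step:solve}
    \State Agent $i$ applies $u_i(t)=F_ix_{\Nc_i}(t)+G_iv_i(0)$.
    \State Measure $x(t+1)$ and update $\eta$
    by~\eqref{eq:eta}--\eqref{eq:omega}.
    \EndFor
  \end{algorithmic}
\end{algorithm}

We first prove stability for an arbitrary solver. We then bound the
work of a specific solver, and close with an example that shows why
the rule needs memory.

\subsection{Closed-Loop Stability for Every Tolerance}

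The analysis rests on one observation: under~\eqref{eq:eta}, the ratio
of a Lyapunov function to $\eta$ cannot leave a bounded interval,
however large the effect of the solver error.

\begin{lemma}\longthmtitle{Self-Scaling}\label{lem:scale}
  Let $\eta$ be generated by~\eqref{eq:eta} from any sequences $x$ and
  $\omega\ge0$, with $\eta(0)=\norm{x(0)}$. Suppose that
  $\norm{x(t)}\le V(t)\le c\norm{x(t)}$ and
  \begin{equation}\label{eq:lyap}
    V(t+1)\le(1-\mu)V(t)+\beta\eta(t)+c\,\omega(t)
  \end{equation}
  for all $t$, where $c\ge1$, $\beta\ge0$, and $0<\mu\le1/2$. Then,
  with $\Gamma=(\beta+c)/\mu$,
  \begin{align}
    V(t)&\le\Gamma\eta(t),\label{eq:ratio}
    \\
    \eta(t+1)&\le(1-1/\Gamma)(\eta(t)+\omega(t)).\label{eq:decay}
  \end{align}
\end{lemma}
\begin{proof}
  We have $\Gamma\ge2c$, so~\eqref{eq:ratio} holds at $t=0$. Assume it
  holds at $t$, and put $h=\eta(t)+\omega(t)$. Since
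  $(1-\mu)\Gamma+\beta=\Gamma-c$ and $c\le\Gamma-c$,
  inequality~\eqref{eq:lyap} gives $V(t+1)\le(\Gamma-c)h$. If
  $x(t+1)=0$, then $V(t+1)=\eta(t+1)=0$ and both claims hold.
  Otherwise $h>0$, and
  \[
    \frac{V(t+1)}{\eta(t+1)}=\frac{V(t+1)}{h}
    +\frac{V(t+1)}{\norm{x(t+1)}}\le(\Gamma-c)+c .
  \]
  This is~\eqref{eq:ratio} at $t+1$. Multiplying~\eqref{eq:eta} by
  $\eta(t+1)$ now gives
  $\eta(t+1)/h=1-\eta(t+1)/\norm{x(t+1)}\le1-1/\Gamma$.
\end{proof}

\begin{theorem}\longthmtitle{Every Tolerance is
    Stabilizing}\label{thm:main}
  Let Assumption~\ref{a:finite} hold and let $\eps<1/(2p)$. For any
  $\delta>0$, define
  \[
    \Gamma=\frac{2p^{3/2}(1+3ap\delta)}{1-2p\eps},\qquad
    \theta=1-\frac1\Gamma .
  \]
  For every consistent network, initial state, and disturbance,
  Step~\ref{step:solve} of Algorithm~\ref{alg:main} always has a
  solution. Whichever solutions are chosen, the following hold.
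  \begin{enumerate}
  \item The closed loop is exponentially input-to-state stable:
    \[
      \norm{x(t)}\le\Gamma\theta^t\norm{x(0)}
      +\Gamma\sum_{s=0}^{t-1}\theta^{t-s}\norm{w(s)} .
    \]
  \item The relative tolerance stays bounded away from zero:
    $\delta\eta(t)\ge(\delta/\Gamma)\norm{x(t)}$ for all $t$.
  \item If the data are exact and $w=0$, the closed-loop cost is at
    most $(1+8a^2p^3\Gamma\delta^2)J^*(x(0))$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  We verify~\eqref{eq:lyap} for $V(t)=\norm{x(t)}_P$ and $c=\sqrt p$.
  Suppose Step~\ref{step:solve} has been completed at time $t$, and
  omit the argument $t$. By~\eqref{eq:residual}, the error
  $e=v(0)-Kx$ satisfies $\norm{e}\le2p\delta\eta$. Let
  $\hat w_i=x_i(t+1)-Y_iZ_i^\dagger z_i$, so that
  \begin{equation}\label{eq:loop}
    x(t+1)=(\bar A+\bar BK)x+\bar Be+\hat w .
  \end{equation}
  By Lemma~\ref{lem:image}, $z_i=Z_iZ_i^\dagger z_i$, and hence
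  $\hat w_i=w_i-(Y_i-\Theta_iZ_i)Z_i^\dagger z_i$. Together
  with~\eqref{eq:consistent} and~\eqref{eq:omega}, this gives
  \begin{equation}\label{eq:omegaw}
    \omega\le\norm{w}.
  \end{equation}
  Let $\psi=(\norm{x}_{\bar Q}^2+\norm{Kx}^2)^{1/2}$.
  Lemma~\ref{lem:image} also gives
  $\norm{\col(x,u)}\le\psi+\norm{e}$. From
  $\norm{\hat w_i}\le\omega_i+\eps_i\norm{z_i}$
  and~\eqref{eq:epssum} we obtain
  \[
    \norm{\hat w}\le\omega+\eps(\psi+\norm{e}).
  \]
  Next, $V\le\sqrt p\,\psi$. So for $x\ne0$,
  identity~\eqref{eq:square} yields
  \begin{align*}
    \norm{(\bar A+\bar BK)x}_P&=\sqrt{V^2-\psi^2}
    \\
    &\le V-\frac{\psi^2}{2V}\le V-\frac{\psi}{2\sqrt p},
  \end{align*}
  and the final bound is trivial for $x=0$. Inserting these estimates
  in~\eqref{eq:loop}, we find
  \[
    V(t+1)\le V-\frac{1-2p\eps}{2\sqrt p}\,\psi
    +\sqrt p\,\big((a+\eps)\norm{e}+\omega\big).
  \]
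  Since $\psi\ge V/\sqrt p$ and $2p(a+\eps)\le3ap$,
  inequality~\eqref{eq:lyap} holds with
  \[
    \mu=\frac{1-2p\eps}{2p},\qquad\beta=3ap^{3/2}\delta ,
  \]
  and $(\beta+c)/\mu$ is the constant $\Gamma$ in the statement.

  The induction in Lemma~\ref{lem:scale} establishes~\eqref{eq:ratio}
  at time $t$ from the earlier steps alone. So either $x(t)=0$, and
  $y=0$ solves Step~\ref{step:solve}, or $\eta(t)>0$, and a long
  enough truncation of $\Mc^{-1}b(x(t))$ solves it. The algorithm is
  therefore well defined for all $t$. Claim (ii) follows
  from~\eqref{eq:ratio}. Claim (i) follows by
  iterating~\eqref{eq:decay} and using~\eqref{eq:ratio}
  and~\eqref{eq:omegaw}.

  In case (iii) we have $\hat w=0$, $\omega=0$, and $x(t)\to0$.
  Summing~\eqref{eq:square} along the trajectory gives
  \[
    J=J^*(x(0))+\sum_{t\ge0}\norm{e(t)}^2_{I+\bar B^\trans P\bar B}.
  \]
  Each term of the sum is at most $8a^2p^3\delta^2\eta(t)^2$, and
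  $\sum_t\eta(t)^2\le\norm{x(0)}^2/(1-\theta^2)\le\Gamma J^*(x(0))$.
\end{proof}

Claim (ii) separates the rule from one that sends the relative
tolerance to zero on a fixed schedule, which asks for ever more
accurate solutions. By (iii) and Proposition~\ref{prop:minimax}, with
exact data and no disturbance the cost is within a factor
$1+O(\delta^2)$, as $\delta\to0$, of the best that any centralized
policy can guarantee.

\begin{remark}\longthmtitle{Sharpness of the Noise
    Level}\label{rem:sharp}
  {\rm Take one scalar node with $x^d=(1,\alpha,\alpha^2)$,
    $u^d=(0,1)$, and $\eps=1-\alpha$, where $0<\alpha<1$. Then
    $Y_1Z_1^\dagger=[\alpha\ \ 0]$ and $p=1/(1-\alpha^2)$. The system
    $x(t+1)=x(t)$ is consistent, and no controller stabilizes it.
    Since $p\eps=1/(1+\alpha)\to1/2$ as $\alpha\to1$, the constant
    $1/2$ in the condition $p\eps<1/2$ cannot be increased.
    \oprocend}
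\end{remark}

The rule is not tied to problem~\eqref{eq:problem}. Consider any gain
$K_0$ such that $A+BK_0$ is Schur. Let $\gamma$ be the smallest
constant for which the response of $x(t+1)=(A+BK_0)x(t)+Be(t)$ from
rest always satisfies
$\sup_t\norm{x(t)}\le\gamma\sup_t\norm{e(t)}$.

\begin{proposition}\longthmtitle{Arbitrary Stabilizing
    Laws}\label{prop:original}
  Let $A+BK_0$ be Schur, let $w=0$, and generate $\eta$
  by~\eqref{eq:eta} with $\omega=0$. Suppose that
  $\norm{u(t)-K_0x(t)}\le\delta\eta(t)$ for all $t$. Then, for every
  $\delta>0$, there is $\Gamma_0>1$, depending only on
  $(A,B,K_0,\delta)$, such that
  \[
    \norm{x(t)}\le\Gamma_0\eta(t)\le
    \Gamma_0(1-1/\Gamma_0)^t\norm{x(0)} .
  \]
  Moreover, there are $c_0$ and $\delta_0$, depending only on
  $(A,B,K_0)$, such that for all $\delta\ge\delta_0$ and all $t$,
  \begin{equation}\label{eq:match}
    \delta\eta(t)\ge\frac{\norm{x(t)}}{\gamma+c_0\delta^{-1/2}} .
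  \end{equation}
\end{proposition}
\begin{proof}
  Put $A_0=A+BK_0$ and $e=u-K_0x$, and let $P_0$ solve
  $A_0^\trans P_0A_0=P_0-I$. Lemma~\ref{lem:scale} applies to
  $V=\norm{x}_{P_0}$ with $c=\norm{P_0}^{1/2}$, $\mu=1/(2c^2)$, and
  $\beta=c\norm{B}\delta$. This proves the first claim.

  Choose $c_1\ge1$ and $0<\rho<1$ with $\norm{A_0^k}\le c_1\rho^k$ for
  all $k$. Let $\delta\ge\delta_0=4/(1-\rho)^2$ and
  $\vartheta=1-\delta^{-1/2}$, so that $\vartheta\ge(1+\rho)/2$. We
  show that $\norm{x(t)}\le(\gamma\delta+c_0\sqrt\delta)\eta(t)$ with
  $c_0=c_1(1+2\norm{B}/(1-\rho)^2)$. This is clear if
  $\norm{x(t)}\le\sqrt\delta\,\eta(t)$, as is the case at $t=0$.
  Otherwise, let $s<t$ be the last time at which
  $\norm{x(s)}\le\sqrt\delta\,\eta(s)$. For $k\in[s+1,t]$ we have
  $x(k)\ne0$, hence $\eta(k)>0$, and
  \[
    \eta(k)/\eta(k-1)=1-\eta(k)/\norm{x(k)}\ge\vartheta .
  \]
  Thus $\eta(t-j)\le\vartheta^{-j}\eta(t)$ for $j\in[0,t-s]$. Write
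  \begin{align*}
    x(t)={}&A_0^{t-s}x(s)+\sum_{j=1}^{t-s}A_0^{j-1}B\,\vartheta^je(t-j)
    \\
    &+\sum_{j=1}^{t-s}A_0^{j-1}B\,(1-\vartheta^j)e(t-j).
  \end{align*}
  The first term has norm at most $c_1\sqrt\delta\,\eta(t)$, because
  $\rho\le\vartheta$. The second is a response from rest to inputs of
  norm at most $\delta\eta(t)$, so its norm is at most
  $\gamma\delta\eta(t)$. The norm of the third is at most
  $c_1\norm{B}\delta\eta(t)$ times
  \[
    \sum_{j\ge1}\rho^{j-1}(\vartheta^{-j}-1)
    =\frac{1-\vartheta}{(\vartheta-\rho)(1-\rho)}
    \le\frac{2\delta^{-1/2}}{(1-\rho)^2}.
  \]
  Adding the three bounds gives~\eqref{eq:match}.
\end{proof}

\begin{remark}\longthmtitle{The Scheme of Allibhoy and
    Cort\'es}\label{rem:original}
  {\rm Under~\cite[Assumption~V.1]{AC}, the exact receding horizon law
    is linear and exponentially stabilizing \cite[Section~V-A]{AC}.
    Replace the right-hand side of~\eqref{eq:oldrule} by
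    $\delta\eta(t)$, with $\omega=0$, and apply $u=0$ when $x(t)=0$.
    Proposition~\ref{prop:original} then upgrades
    \cite[Theorem~V.2]{AC} to exponential stability with
    $\delta^*=\infty$. By~\eqref{eq:match}, the guaranteed relative
    tolerance tends to $1/\gamma$ as $\delta$ grows. This is the
    largest threshold that the proof in~\cite{AC} can provide, and it
    is approached without knowing $\gamma$.

    The stopping test also simplifies. The primal-dual flow
    $\dot y=My+q$ of~\cite{AC} satisfies
    $\norm{\hat u-u^*}\le\norm{M^\dagger}\norm{\dot y}$, by the proof
    of~\cite[Proposition~V.3]{AC}. The local tests
    $\norm{\dot y_i}\le\delta\eta(t)$ therefore imply our hypothesis
    with $\sqrt N\norm{M^\dagger}\delta$ in place of $\delta$. Since
    every value is allowed, the agents need neither $N$ nor
    $\norm{M^\dagger}$. This matters because the bound on
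    $\norm{M^\dagger}$ by block rows suggested in~\cite{AC} is not
    valid for general matrices, as the rows $(1,0)$ and $(1,s)$ with
    $s\to0$ show. \oprocend}
\end{remark}

\subsection{Conjugate Gradient Solver Without a Preset Horizon}

For Step~\ref{step:solve} we apply conjugate gradients to the normal
equations of $\Mc y=b(x(t))$, which requires no step size. Start from
$y=0$, $s=b(x(t))$, and $q=h=\Mc s$. While $\norm{s}>\delta\eta(t)$,
update
\begin{equation}\label{eq:cg}
  \begin{aligned}
    \alpha&=\norm{q}^2/\norm{\Mc h}^2, & y^+&=y+\alpha h,
    \\
    s^+&=s-\alpha\Mc h, & q^+&=\Mc s^+,
    \\
    h^+&=q^++(\norm{q^+}^2/\norm{q}^2)\,h .
  \end{aligned}
\end{equation}
Throughout, $s=b(x(t))-\Mc y$. Each agent stores its own components.
An iteration takes four rounds of exchanges with neighbors and three
network-wide sums of scalars. All iterates are finitely supported, so
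the horizon grows only as needed, as in the infinite-horizon method
of~\cite{Stathopoulos}.

\begin{proposition}\longthmtitle{Bounded Work per
    Step}\label{prop:work}
  Under the hypotheses of Theorem~\ref{thm:main}, at every time $t$
  the iteration~\eqref{eq:cg} stops after at most
  \[
    k^*=\Big\lceil\tfrac52\,p^2(p+a+1)\ln\frac{2\Gamma}{\delta}
    \Big\rceil
  \]
  updates, and all its vectors vanish beyond stage $2k^*+1$.
\end{proposition}
\begin{proof}
  Write $b=b(x(t))$. After $k$ updates, $y$ minimizes
  $\norm{\Mc y-b}$ over the span of
  $\Mc b,\Mc^3b,\dots,\Mc^{2k-1}b$, see~\cite{Hestenes,Daniel}. Thus
  $\norm{s}\le\norm{\chi(\Mc^2)b}$ for every polynomial $\chi$ of
  degree at most $k$ with $\chi(0)=1$. By
  Proposition~\ref{prop:residual}, the spectrum of the self-adjoint
  operator $\Mc^2$ lies between $(5p^2)^{-2}$ and $(p+a+1)^2$. Take
  for $\chi$ the normalized Chebyshev polynomial of this interval.
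  With $\kappa=5p^2(p+a+1)$, we get
  \[
    \norm{s}\le2\Big(\frac{\kappa-1}{\kappa+1}\Big)^k\norm{b}
    \le2e^{-2k/\kappa}\norm{x(t)} .
  \]
  For $k=k^*$ this is at most $(\delta/\Gamma)\norm{x(t)}$, which is
  at most $\delta\eta(t)$ by Theorem~\ref{thm:main}(ii). The last
  claim holds because $b$ is supported on stage $0$ and each
  multiplication by $\Mc$ adds at most one stage.
\end{proof}

\begin{remark}\longthmtitle{Dependence on the Network
    Size}\label{rem:size}
  {\rm The constants $\Gamma$ and $k^*$ depend on the network only
    through $p$, $a$, and $\eps$. On a family of networks where $p$
    and $a$ are bounded and $p\eps$ stays away from $1/2$, the
    overshoot, decay rate, iteration count, and horizon are thus
    bounded independently of $N$. The time taken by each network-wide
    sum still grows with the diameter of the graph. A sum of this kind
    is also needed to evaluate~\eqref{eq:oldrule}. \oprocend}
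\end{remark}

\subsection{A Chain Example}

Consider a path of $N$ scalar nodes, actuated at one end:
\begin{equation}\label{eq:chain}
  x_1(t+1)=u(t),\qquad x_{i+1}(t+1)=2x_i(t).
\end{equation}
This network is controllable. We say that a tolerance on the input
error \emph{fails} if it admits a closed-loop trajectory that does not
converge to the origin.

\begin{proposition}\longthmtitle{Limits of Other Stopping
    Rules}\label{prop:chain}
  For~\eqref{eq:chain} with unit weights, the optimal input is zero,
  both for~\eqref{eq:cost} and for the problem of~\cite{AC} with
  $T\ge N$. The corresponding gain is $\gamma=((4^N-1)/3)^{1/2}$, and
  the following hold.
  \begin{enumerate}
  \item The rule~\eqref{eq:oldrule} fails for $\delta\ge1/\gamma$, so
    $\delta^*\le2^{1-N}$.
  \item If $\varphi(s)>0$ for some $s>0$, the tolerance
    $\varphi(\norm{x(t)})$ fails for all large $N$.
  \item Every rule, with or without memory, whose tolerance is always
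    at least $\norm{x(t)}/\gamma$ fails.
  \end{enumerate}
\end{proposition}
\begin{proof}
  We have $x_i(t)=2^{i-1}u(t-i)$ for $i\le t$, and
  $x_i(t)=2^tx_{i-t}(0)$ for $i>t$. Each term of the cost depends
  either on one input alone or on the initial state alone. So $u=0$ is
  optimal, and it gives $x(t)=0$ for $t\ge N$. The same formula gives
  the value of $\gamma$. For any $s>0$, the constant input $s/\gamma$
  sustains an equilibrium of norm $s$. This input results from an
  error of size $s/\gamma$ in the first entry of the computed
  sequence. The error is admissible in (i) for $s\le1$, in (ii) as
  soon as $\gamma\varphi(s)\ge s$, and in (iii) for every $s$.
\end{proof}

By (i) and (ii), no nonzero fixed function of the current state norm
can take the place of $\eta$ for all networks. By (iii), the limit
$1/\gamma$ of the relative tolerance in~\eqref{eq:match} cannot be
improved in general.

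\section{Conclusions and Future Work}\label{sec:conclusion}

One scalar of memory removes the tolerance threshold from distributed
data-based predictive control of unconstrained linear networks. When
the data-based problem has finite cost and the noise level is below
$1/(2p)$, the resulting controller is exponentially input-to-state
stabilizing and does bounded work per step, with no horizon or
terminal ingredient to design. Several questions remain. Hard
constraints call for a safeguard, since a large early error can
destroy feasibility. Partial state measurements are not covered, and
the experiment length is exact only in the absence of noise. We have
not optimized the powers of $p$ in our bounds. It would also be
valuable to replace $\eta$ by one scale per agent, so that no
network-wide sum is needed.

\begin{thebibliography}{99}

\bibitem{Willems} J.~C. Willems, P.~Rapisarda, I.~Markovsky, and
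  B.~L.~M. De~Moor, ``A note on persistency of excitation,''
  \emph{Systems \& Control Letters}, vol.~54, no.~4, pp.~325--329,
  2005.

\bibitem{DeePC} J.~Coulson, J.~Lygeros, and F.~D\"orfler,
  ``Data-enabled predictive control: In the shallows of the DeePC,''
  in \emph{European Control Conference}, 2019.

\bibitem{Berberich} J.~Berberich, J.~K\"ohler, M.~A. M\"uller, and
  F.~Allg\"ower, ``Data-driven model predictive control with stability
  and robustness guarantees,'' arXiv:1906.04679, 2019.

\bibitem{Bongard} J.~Bongard, J.~Berberich, J.~K\"ohler, and
  F.~Allg\"ower, ``Robust stability analysis of a simple data-driven
  model predictive control approach,'' arXiv:2103.00851, 2021.

\bibitem{Xie} Y.~Xie, J.~Berberich, and F.~Allg\"ower, ``Data-driven
  min-max MPC for linear systems: Robustness and adaptation,''
  arXiv:2404.19096, 2024.

\bibitem{Hu} K.~Hu and T.~Liu, ``Robust data-driven predictive control
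  for unknown linear time-invariant systems,'' arXiv:2401.07222, 2024.

\bibitem{AC} A.~Allibhoy and J.~Cort\'es, ``Data-based receding
  horizon control of linear network systems,'' arXiv:2003.09813, 2020.

\bibitem{Alonso} C.~Amo~Alonso, F.~Yang, and N.~Matni, ``Data-driven
  distributed and localized model predictive control,''
  arXiv:2112.12229, 2021.

\bibitem{Koehler} M.~K\"ohler, J.~Berberich, M.~A. M\"uller, and
  F.~Allg\"ower, ``Data-driven distributed MPC of dynamically coupled
  linear systems,'' \emph{IFAC-PapersOnLine}, vol.~55, 2022.

\bibitem{Yan} Y.~Yan, J.~Bao, and B.~Huang, ``Distributed data-driven
  predictive control via dissipative behavior synthesis,''
  arXiv:2303.00251, 2023.

\bibitem{Malladi} S.~Malladi and N.~Monshizadeh, ``Distributed
  stability certification and control from local data,''
  arXiv:2603.10812, 2026.

\bibitem{Liao} D.~Liao-McPherson, T.~Skibik, J.~Leung, I.~Kolmanovsky,
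  and M.~M. Nicotra, ``An analysis of closed-loop stability for linear
  model predictive control based on time-distributed optimization,''
  arXiv:2009.12294, 2020.

\bibitem{Belgioioso} G.~Belgioioso, D.~Liao-McPherson, M.~Hudoba
  de~Badyn, N.~Pelzmann, J.~Lygeros, and F.~D\"orfler, ``Stability and
  robustness of distributed suboptimal model predictive control,''
  arXiv:2211.07341, 2022.

\bibitem{Stomberg} G.~Stomberg, A.~Engelmann, M.~Diehl, and
  T.~Faulwasser, ``Decentralized real-time iterations for distributed
  NMPC,'' arXiv:2401.14898, 2024.

\bibitem{Leeuwen} S.~van Leeuwen and I.~Kolmanovsky, ``Suboptimal MPC
  with a computation governor: Stability, recursive feasibility, and
  applications to ADMM,'' arXiv:2411.07919, 2024.

\bibitem{Scokaert} P.~O.~M. Scokaert, D.~Q. Mayne, and J.~B. Rawlings,
  ``Suboptimal model predictive control (feasibility implies
  stability),'' \emph{IEEE Trans. Autom. Control}, vol.~44, no.~3,
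  1999.

\bibitem{Giselsson} P.~Giselsson and A.~Rantzer, ``On feasibility,
  stability and performance in distributed model predictive control,''
  arXiv:1302.1974, 2013.

\bibitem{Brockett} R.~W. Brockett and D.~Liberzon, ``Quantized
  feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom.
    Control}, vol.~45, no.~7, 2000.

\bibitem{Girard} A.~Girard, ``Dynamic triggering mechanisms for
  event-triggered control,'' \emph{IEEE Trans. Autom. Control},
  vol.~60, no.~7, 2015.

\bibitem{Ilchmann} A.~Ilchmann, \emph{Non-Identifier-Based High-Gain
    Adaptive Control}. Springer, 1993.

\bibitem{Lancaster} P.~Lancaster and L.~Rodman, \emph{Algebraic
    Riccati Equations}. Oxford University Press, 1995.

\bibitem{vW22} H.~J. van Waarde, ``Beyond persistent excitation:
  Online experiment design for data-driven modeling and control,''
  \emph{IEEE Control Systems Letters}, vol.~6, 2022.

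\bibitem{Camlibel} M.~K. Camlibel, H.~J. van Waarde, and P.~Rapisarda,
  ``The shortest experiment for linear system identification,''
  arXiv:2407.12509, 2024.

\bibitem{vW20} H.~J. van Waarde, J.~Eising, H.~L. Trentelman, and
  M.~K. Camlibel, ``Data informativity: A new perspective on
  data-driven analysis and control,'' \emph{IEEE Trans. Autom.
    Control}, vol.~65, no.~11, 2020.

\bibitem{Shin} S.~Shin, Y.~Lin, G.~Qu, A.~Wierman, and M.~Anitescu,
  ``Near-optimal distributed linear-quadratic regulator for networked
  systems,'' arXiv:2204.05551, 2022.

\bibitem{Stathopoulos} G.~Stathopoulos, M.~Korda, and C.~N. Jones,
  ``Solving the infinite-horizon constrained LQR problem using
  accelerated dual proximal methods,'' \emph{IEEE Trans. Autom.
    Control}, vol.~62, no.~4, 2017.

\bibitem{Hestenes} M.~R. Hestenes and E.~Stiefel, ``Methods of
  conjugate gradients for solving linear systems,'' \emph{J. Res. Nat.
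    Bur. Standards}, vol.~49, no.~6, 1952.

\bibitem{Daniel} J.~W. Daniel, ``The conjugate gradient method for
  linear and nonlinear operator equations,'' \emph{SIAM J. Numer.
    Anal.}, vol.~4, no.~1, 1967.

\end{thebibliography}

\end{document}
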